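# Sampling Attacks That Slow Down Meta Reinforcement Learning: A Tight $\kappa^{2/3}$ Complexity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling attack on meta reinforcement learning (meta RL) multiplies the rewards used for adaptation by a scalar $\delta$, which the attacker revises while the agent trains. This paper determines how fast a meta-optimizer can learn under such an attack. We consider quadratic navigation tasks whose optimal meta policy does not depend on $\delta$, and whose condition number is at most $\kappa$ for every admissible $\delta$. Under a constant attack, $\mathcal O(\sqrt\kappa\log\epsilon^{-1})$ iterations suffice. With exact adaptation gradients, we show that occasional changes of $\delta$ within an arbitrarily small interval force every meta-gradient method, even a randomized one, to use $\Omega(\kappa^{2/3}\log\epsilon^{-1})$ iterations. We also construct a learner that attains this rate. More generally, suppose that $|\delta-1|\le b$, that $\delta$ is held for blocks of $K\ge2$ iterations, and that adaptation uses $B$ trajectories. For $\epsilon\le1/\kappa$, the optimal complexity is
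$$\Theta\big(\sqrt{\kappa m}\,\log\epsilon^{-1}\big),\qquad m=\max\big\{1,\ \min\{\kappa^{1/3},\ b\sqrt B,\ \kappa/K^2\}\big\}.$$

## 1 Introduction

Model-agnostic meta RL [2, 3] trains a policy to perform well after one policy gradient step on a new task. Li, Lei and Zhu [1] introduced *sampling attacks* on this procedure. In their Inner Sampling Attack (ISA), the rewards in the adaptation batch are multiplied by a scalar $\delta$. Their Intermittent Attack updates $\delta$ after every $K$ iterations of the learner, and their Persistent Attack updates it at every iteration. They give $\mathcal O(\epsilon^{-2})$ bounds on the number of attack updates and propose a smaller learning rate as a defense. They leave open both a quantitative theory of the damage and a systematic study of defenses.

The learner in [1] runs gradient ascent, so its iteration count is linear in the condition number $\kappa$. It is natural to ask how far a better learner can reduce this count. For a frozen $\delta$ and a strongly concave objective, acceleration gives $\sqrt\kappa$. Since the attacker controls only one number, which must stay close to 1, one might expect the same rate under a concurrent attack. We show that the correct rate is $\kappa^{2/3}$, already for quadratic rewards and even when the attack cannot move the optimal meta policy.

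**Contributions** 1) We construct an open-loop Intermittent Attack that forces $\Omega(\sqrt{\kappa m}\log\epsilon^{-1})$ iterations on every randomized meta-gradient learner, even one that knows the attack in advance (Theorem 1). 2) We give a deterministic learner that matches this bound against every hidden, adaptive attack with $K\ge2$ (Theorem 2). The constants in both bounds are absolute. 3) We show that predetermined step sizes and momentum cannot attain this rate: for large batches and constant $K$, they need order $\kappa$ iterations (Proposition 2).

The law has four regimes.

| What limits the attacker | $m$ | Iterations divided by $\log\epsilon^{-1}$ |
|---|---|---|
| Conditioning alone | $\kappa^{1/3}$ | $\kappa^{2/3}$ |
| Sampling noise in adaptation | $b\sqrt B$ | $\sqrt{\kappa b}\,B^{1/4}$ |
| Infrequent updates | $\kappa/K^2$ | $\kappa/K$ |
| $B\le b^{-2}$ or $K\ge\sqrt\kappa$ | $1$ | $\sqrt\kappa$ |

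## 2 Related Works

**Reward Poisoning** Work on reward poisoning mostly asks whether an attacker can install a target policy, and at what cost [4, 5, 6]. Here the target of learning is unchanged, and the damage is measured in training time. For this problem, classical results give a lower bound of order $\sqrt\kappa$ [13, 14]. Restarting an accelerated method in each block gives an upper bound of order $\max\{\sqrt\kappa,\kappa/K\}$. To our knowledge, neither bound had been improved.

**Acceleration under Perturbations** Kornilov et al. [7] study acceleration with relative gradient errors. Vasin and Gasnikov [8] rule out uniform acceleration of linear-span methods when the relative error is much larger than $1/\log\kappa$. Related work treats Chebyshev methods with varying Hessians [9] and conjugate gradients with varying preconditioners [10]. These models allow vector or matrix perturbations at each step. Our attacker chooses one scalar, and every response is the exact gradient of an objective with the correct maximizer.

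**Time-Varying Networks** The closest precursor of our attack is the idea of changing a graph to delay the flow of information while keeping each graph well conditioned. It is used by Kovalev et al. [11] and Metelev et al. [12]. Here all Hessians must lie on one quadratic curve, and this restriction produces the exponent $2/3$.

**Techniques** The lower bound builds on the chain construction [13] and on conditioning of random rotations, as in [14, 15]. The learner uses a Nesterov potential with line search [13, 16], approximate proximal steps in the spirit of [17], and deflation [18].

## 3 Preliminaries

A task has horizon one and is specified by a matrix $A\succeq0$ and a goal $\bar a\in\mathbb R^d$. An action $a$ earns
$$r(a)=-\tfrac12(a-\bar a)^{\mathsf T}A(a-\bar a).$$
Tasks are drawn from a finitely supported distribution with $\mathbb E[\bar a\mid A]=\theta^*$. This is a one-step, anisotropic version of the navigation benchmark in [1].

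The policy is $\pi(\cdot;\theta)=\mathcal N(\theta,\sigma^2I)$ with $\sigma>0$. Let $J(\theta)$ be its value in a task, and let $\bar J(\theta)$ be the average over tasks. Adaptation uses the policy gradient estimate with the value baseline,
$$\hat\nabla J(\theta)=\frac1B\sum_{j=1}^B\big(r(a_j)-J(\theta)\big)\nabla_\theta\log\pi(a_j;\theta).$$
The case $B=\infty$ denotes the exact gradient. Scaling the rewards, and hence the baseline, by $\delta$ scales this estimate by $\delta$. For an adaptation step size $\alpha>0$, the training objective under ISA is therefore
$$f(\delta,\theta)=\mathbb E\big[J\big(\theta+\alpha\delta\hat\nabla J(\theta)\big)\big].$$

**Proposition 1.** *There is a function $c$ such that $f(\delta,\theta)=-\frac12(\theta-\theta^*)^{\mathsf T}H(\delta)(\theta-\theta^*)-c(\delta)$, where*
$$H(\delta)=\mathbb E\Big[A(I-\alpha\delta A)^2+\frac{\alpha^2\delta^2}{B}\big(A^3+\operatorname{tr}(A)A^2\big)\Big].\tag{1}$$

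For $B=\infty$ this is the familiar meta-Hessian of quadratic tasks; see, e.g., [19]. Note that $H$ is quadratic in $\delta$ and positive semidefinite for every real $\delta$. A rank-one task $A=h\xi\xi^{\mathsf T}$ with $\|\xi\|=1$ contributes
$$h\,\chi(\alpha\delta h)\,\xi\xi^{\mathsf T},\qquad \chi(s):=(1-s)^2+2s^2/B.\tag{2}$$

## 4 Sampling Attack Model

The attacker's budget is $\Delta=[1-b,1+b]$ with $0<b\le1/4$. As in [1], the conditioning is uniform in $\delta$.

**Assumption 1.** *For every $\delta\in\Delta$, $\mu I\preceq H(\delta)\preceq LI$, where $\mu>0$. We write $\kappa=L/\mu$.*

This implies the Polyak–Łojasiewicz and restricted secant conditions used in [1].

**The Attacker** The multiplier $\delta_t\in\Delta$ is constant on each block $\{jK,\dots,(j+1)K-1\}$. Its value may depend on the instance, the learner's algorithm and the history. This is the timing of Intermittent Attack, with an arbitrary update rule. The case $K=1$ is the timing of Persistent Attack.

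**The Learner** The learner knows $\mu,L,b,B,K$ and a starting point $\theta_0$. At iteration $t$ it chooses a point $\theta_t$ and receives
$$\nabla_\theta f(\delta_t,\theta_t),\qquad f(\delta_t,\theta_t),\qquad \delta_t\bar J(\theta_t).$$
These are the meta-gradient, the mean return after adaptation, and the poisoned mean return before adaptation. After $N$ iterations it outputs $\theta_N$. Its computation, memory and randomization are unrestricted.

**Definition 1.** *The training complexity $N^*(\kappa,b,B,K,\epsilon)$ is the least $N$ for which some learner guarantees*
$$\mathbb E\|\theta_N-\theta^*\|^2\le\epsilon\|\theta_0-\theta^*\|^2$$
*in every dimension, for every instance satisfying Assumption 1 and every admissible attack.*

**Limits of Step-Size Defenses** Call a learner *predetermined* if
$$\theta_t=\theta_0+\sum_{s<t}\eta_{ts}\nabla_\theta f(\delta_s,\theta_s),$$
with coefficients fixed before training. This class contains the robust training of [1], all fixed step-size schedules, and the heavy-ball and Nesterov methods.

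**Proposition 2.** *Let $\kappa\ge4$ and $B\ge\kappa/b^2$. There is a one-dimensional instance with two tasks on which every predetermined learner, for every $N$, admits an attack such that*
$$|\theta_N-\theta^*|\ge\exp\big(-8K(N+K)/\kappa\big)\,|\theta_0-\theta^*|.$$

For constant $K$, such a learner therefore improves on the rate of gradient ascent by at most a constant factor.

## 5 Meta Training under Concurrent Attacks

From now on,
$$m_0=\max\{1,\min\{\kappa^{1/3},b\sqrt B\}\},\qquad m=\max\{1,\min\{m_0,\kappa/K^2\}\}.$$

**Sweep Attack** Take $B=\infty$ for the moment. By (2), a rank-one task vanishes from the meta-gradient when $\delta=1/(\alpha h)$, because one adaptation step then solves it from any meta policy. Tasks with slightly different curvatures vanish at slightly different values of $\delta$. One scalar can thus select which task is hidden.

The hard instance is a path of coordinates, cut into segments of length $\ell$. Each segment has a shortcut between its ends, supplied by a task that vanishes at one of $q$ equally spaced values of $\delta$. The attacker plays
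$$\delta_t=\delta^{(\lfloor t/\ell\rfloor)},\qquad \delta^{(j)}=1-b+\frac{2b}{q}\,(j\bmod q).\tag{3}$$
This always removes the shortcut that the learner is about to use, so crossing $q$ segments takes $q\ell$ iterations. For $q\le\ell$, the remaining shortcuts keep the condition number at $\mathcal O(q\ell^2)$, whereas a bare path has condition number of order $q^2\ell^2$. The choice $q\approx\ell\approx\kappa^{1/3}$ gives $\kappa^{2/3}$.

**Theorem 1.** *There is an absolute constant $c_1>0$ such that, for $\kappa\ge8000$, $K\ge1$ and $0<\epsilon\le1/64$,*
$$N^*\ge c_1\sqrt{\kappa m}\,\log\epsilon^{-1}.$$
*The attack (3) achieves this bound even if the learner knows the entire sequence $(\delta_t)$.*

**A Matching Learner** The learner divides the range of the multiplier into cells at several resolutions. It keeps one iterate per cell and couples them through one shared iterate. Because of this sharing, $n_c$ cells cost a factor of only $\sqrt{n_c}$. We normalize $L=1$, so that $\mu=1/\kappa$.

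*Reading the multiplier.* The first iteration of each block is spent at $\theta_0$. Since $\bar J(\theta_0)<0$, the return before adaptation reveals $\delta/\delta_0$, and hence
$$\tau:=\frac{5}{4b}\Big(\frac{\delta}{\delta_0}-1\Big)\in(-4,4).$$
The remaining iterations are called *queries*. The value of $\tau$ is known before each query.

Write $H_\tau$ for $H(\delta)$ as a polynomial in $\tau$, and $R$ for its coefficient of $\tau^2$. A point $x$ is *calibrated* if the learner knows the polynomial $\tau\mapsto H_\tau(x-\theta^*)$. Querying $x$ at three distinct values of $\tau$ calibrates it.

*Cells.* Let $k_0$ be the largest power of two at most $m_0$, and let $\bar k$ be the largest power of two at most $\sqrt{\kappa/k_0}$. For each $k'\in\{1,2,4,\dots,k_0\}$, partition $[-4,4)$ into cells of width $1/k'$. There are $n_c<16k_0$ cells in total.

A *job* of size $k\in\{1,2,4,\dots,\bar k\}$ at the value $\tau$ belongs to the cell $C\ni\tau$ of width $1/k'$, where $k'=\min\{k,k_0\}$. Let $\tau_C$ be the value at which a job in $C$ is first started, and set
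$$M_C=H_{\tau_C}+R/k'^2,\qquad F_C(x)=\tfrac12(x-\theta^*)^{\mathsf T}M_C(x-\theta^*).$$
A *state* consists of a point $x_C$ and a weight $w_C$ for each cell, together with a shared point $z$. Initially $x_C=z=\theta_0$ and $w_C=1$. We write $\Gamma=\frac\mu2\sum_Cw_C$.

*Jobs.* Define the Fejér polynomial $\psi_k$, of degree $k$, and the polynomial $p_k$ by
$$\psi_k(2\sin^2\phi)=\Big(\frac{\sin((k+1)\phi)}{(k+1)\sin\phi}\Big)^2,\qquad p_k(\lambda)=\frac{1-\psi_k(\lambda)}{\lambda}.$$
A job starts from a state whose points are all calibrated. Put $u=z-x_C$. Let $\hat x$ minimize $F_C$ on $x_C+\mathbb Ru$, and let $g=\nabla F_C(\hat x)$. Reading fractions with zero denominator as zero, define
$$\hat R=\frac{Ruu^{\mathsf T}R}{u^{\mathsf T}Ru},\qquad M'=H_\tau+\frac{\hat R}{k^2},\qquad S=M'-\frac{M'uu^{\mathsf T}M'}{u^{\mathsf T}M'u}.$$
The job computes
$$e=p_k(S)g,\qquad s=g-Se,\qquad v=e-\frac{u^{\mathsf T}M'e}{u^{\mathsf T}M'u}\,u.\tag{4}$$
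Calibration supplies $\hat x$, $g$, $Ru$ and $M'u$. A product $H_\tau\zeta$ is obtained by querying $z+\zeta$. The job therefore takes $k$ queries at the value $\tau$, which need not be consecutive.

To *commit* the job, set $\beta=\frac1{400}\min\{w_C,\ k\sqrt{w_C\Gamma}\}$ and update
$$x_C^+=\hat x-\frac v{53},\qquad w_C^+=w_C+\beta,\qquad z^+=\frac{\Gamma z+\frac{\mu\beta}2\hat x-\beta s}{\Gamma+\frac{\mu\beta}2}.\tag{5}$$

*Restarts.* The attacker can postpone calibration indefinitely by using only two values. The learner therefore also keeps a separate point $y$, initially $\theta_0$. A *restart* at $\tau$ uses $\bar k$ queries at that value to replace $y$ by $y-p_{\bar k}(H_\tau)H_\tau(y-\theta^*)$. It needs no calibration.

> **Algorithm 1.** Keep two states and proceed in epochs $0,1,2,\dots$. From epoch 1 on, the states take turns being active. Each epoch has two *pending* points: those written by the previous commit, or two copies of $\theta_0$ if there has been none.
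>
> 1. In each epoch, every value $\tau$ has a fresh queue. It contains the jobs of sizes $1,2,4,\dots,\bar k$ at $\tau$ for the active state, followed by an unlimited sequence of restarts. In epoch 0 the jobs are omitted. When a restart finishes, all unfinished restarts begin again from the new $y$.
> 2. The first query of an epoch advances the queue of the current $\tau$.
> 3. At each later query, look for a pending point that has been queried at fewer than three values in this epoch, none equal to the current $\tau$. If there is one, query it. Otherwise, advance the queue of $\tau$.
> 4. The epoch ends when both pending points have three values. Except in epoch 0, the active state then commits one largest finished job.
> 5. Stop and output $z$ as soon as a state has $\Gamma\ge4n_c/\epsilon$. Stop and output $y$ as soon as $\lceil60\kappa\bar k^{-2}\ln\epsilon^{-1}\rceil$ restarts have finished.

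One state is calibrated while the other works, so the active state is always calibrated. If the attacker delays calibration, the active state finishes a proportionally larger job.

**Theorem 2.** *There is an absolute constant $c_2$ such that, for $\kappa\ge1$, $K\ge2$ and $0<\epsilon\le1/2$, a deterministic learner achieves*
$$N^*\le c_2\sqrt{\kappa m}\,\log(\kappa/\epsilon).$$
*Consequently, $N^*=\Theta(\sqrt{\kappa m}\log\epsilon^{-1})$ for $\kappa\ge8000$, $K\ge2$ and $\epsilon\le1/\kappa$.*

**Extension to Combined Attacks** The Combined Sampling Attack of [1] also multiplies $f$ and its gradient by $\delta$. The lower bound carries over because it holds when $\delta_t$ is known. For the upper bound, the learner divides the gradient by $\delta/\delta_0$. It then works with $\delta_0H(\delta)$, whose spectrum lies in $[3\mu/4,5L/4]$. The same law therefore holds.

## 6 Discussion

The linear dependence on $\kappa$ of the learner in [1] can be reduced to $\kappa^{2/3}$ on quadratic tasks, and in general no further. With exact adaptation gradients, this limit does not depend on the attack budget. Sampling noise protects the learner because it keeps tasks from vanishing from the meta-gradient. When $B\le b^{-2}$, the rate $\sqrt\kappa$ is restored.

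The results have three limitations. First, the lower bound concerns optimizers that see the meta-gradient and mean returns. It does not cover defenses that change the adaptation rule or inspect the inner gradients. Second, Algorithm 1 uses exact interpolation, and we make no claim about its stability under noisy meta-gradients. Third, for $K=1$ our upper bound applies only if $\delta_t$ is disclosed before each iteration. For a hidden Persistent Attack, Theorem 1 still holds, but we do not know whether it is tight.

## Appendix A Proofs

### A.1 Proofs in Sections 3 and 4

*Proof of Proposition 1.* Fix a task. Put $x=\theta-\bar a$ and $a_j=\theta+\sigma\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors. Then $\hat\nabla J=-WAx-\eta$, where
$$W=\frac1B\sum_j\zeta_j\zeta_j^{\mathsf T},\qquad \eta=\frac\sigma{2B}\sum_j(\zeta_j^{\mathsf T}A\zeta_j-\operatorname{tr}A)\,\zeta_j.$$
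The adapted parameter differs from $\bar a$ by $(I-\alpha\delta WA)x-\alpha\delta\eta$.

Negating all $\zeta_j$ preserves $W$ and negates $\eta$, so the cross term in the expected value vanishes. Moreover, $\mathbb EW=I$ and $\mathbb E[WAW]=A+(A+\operatorname{tr}(A)I)/B$. Hence the expected value after adaptation is $-\frac12x^{\mathsf T}H_A(\delta)x$ plus a term independent of $\theta$, where $H_A(\delta)$ is the bracket in (1). Averaging over tasks and using $\mathbb E[\bar a\mid A]=\theta^*$ completes the proof. ∎

We will use the following bound, which holds for every $B\ge1$:
$$0.47\le\chi(\delta/4)\le0.86\qquad\text{for }\delta\in[3/4,5/4].\tag{6}$$

*Proof of Proposition 2.* Mix two scalar tasks with $\alpha h=1/4$ and $\alpha h=1/(1-b)$. For the first task alone, the ratio $\max_\Delta H/\min_\Delta H$ is below 2 by (6). For the second alone, comparing $\delta=1-b$ with $\delta=1+b$ shows that the ratio is at least $2b^2B\ge2\kappa$. By continuity, some mixture has ratio exactly $\kappa$. Let $[\mu,L]=H(\Delta)$.

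Let $\lambda_j$ be the value of $H(\delta_t)$ in block $j$. Then
$$\theta_N-\theta^*=Q(\lambda_1,\dots,\lambda_{\lceil N/K\rceil})\,(\theta_0-\theta^*),$$
where the polynomial $Q$ has degree at most $K$ in each variable and $Q(0)=1$.

By Chebyshev's extremal property, every real polynomial $p$ of degree at most $K$ satisfies
$$\max_{[\mu,L]}|p|\ge\frac{|p(0)|}{\cosh(K\vartheta)},\qquad \vartheta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac4{\sqrt\kappa}.$$
Apply this to one variable at a time, and use $\cosh(K\vartheta)\le e^{8K^2/\kappa}$. ∎

### A.2 Proof of Theorem 1

By translation we may assume $\theta_0=0$. Let $V_t\subset\mathbb R^n$ be the span of the first $t$ coordinate vectors, with $V_0=\{0\}$. Let $P_t^\perp$ be the projector onto $V_t^\perp$.

The first lemma converts a chain into a lower bound for randomized learners. Put $\nu=2(N+1)n$ and $d=n\nu$. Identify $\mathbb R^d$ with the $n\times\nu$ matrices under the Frobenius norm, and fix a unit vector $\mathbf e\in\mathbb R^\nu$.

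**Lemma A1.** *Let $N<n$, and let $G_0,\dots,G_{N-1}$ be $n\times n$ matrices such that $G_t(x-x^*)\in V_{t+1}$ for all $x\in V_t$. Let $U$ be a Haar-distributed orthogonal map of $\mathbb R^d$. Set $X^*=x^*\mathbf e^{\mathsf T}$ and $\theta^*=U(X^*)$. Suppose that the response to $\theta_t$ consists of $U(G_t(X_t-X^*))$ and a fixed function of $(t,X_t)$, where $X_t=U^{-1}(\theta_t)$. Then every randomized learner satisfies*
$$\mathbb E\|\theta_N-\theta^*\|^2\ge\tfrac12\|P_N^\perp x^*\|^2.$$

*Proof.* Define subspaces $Z_t\subset\mathbb R^\nu$, starting from $Z_0=\{0\}$. Let $\Pi_t^\perp$ be the projector onto $Z_t^\perp$, and set
$$W_t=P_t^\perp X_t\Pi_t^\perp,\qquad Z_{t+1}=Z_t+\operatorname{rowspace}(W_t),\qquad \mathcal R_t=\{X:P_t^\perp X\Pi_t^\perp=0\}.$$
The spaces $\mathcal R_t$ increase with $t$. The matrix $W_t$ is the component of $X_t$ in $\mathcal R_t^\perp$, and it belongs to $\mathcal R_{t+1}$.

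By construction, $P_t^\perp X_t\Pi_{t+1}^\perp=0$. The hypothesis implies $G_tx^*\in V_{t+1}$ and $G_tV_t\subset V_{t+1}$. It follows that $G_t(X_t-X^*)\in\mathcal R_{t+1}$.

Let $\mathcal F_t$ be generated by the learner's random seed, by $X_0,\dots,X_{t-1}$, and by $U|_{\mathcal R_t}$. It determines all earlier responses, and hence $\theta_t$. We claim that, given $\mathcal F_t$, the map $U|_{\mathcal R_t^\perp}$ is a uniformly distributed isometry onto $U(\mathcal R_t)^\perp$.

This is true for $t=0$. Suppose that it holds for $t$. The component of $X_t$ in $\mathcal R_t$ is then known, and $W_t$ is uniform on a sphere in $\mathcal R_t^\perp$. Conditioning on $W_t$ fixes only the image of $W_t$ under $U$, and it determines $\mathcal R_{t+1}$. Conditioning further on $U|_{\mathcal R_{t+1}}$ leaves $U$ uniform on the orthogonal complement. This proves the claim.

Consequently, given $\mathcal F_t$, the law of $W_t$ is invariant under rotations of $Z_t^\perp$. Its row space has dimension at most $n$, while $\dim Z_t^\perp\ge\nu-tn$. Therefore
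$$\mathbb E\big[\|\Pi_{t+1}^\perp\mathbf e\|^2\mid\mathcal F_t\big]\ge\Big(1-\frac n{\nu-tn}\Big)\|\Pi_t^\perp\mathbf e\|^2.$$
The product of these factors over $t=0,\dots,N$ is $1-(N+1)n/\nu=1/2$. Finally,
$$\|X_N-X^*\|\ge\|P_N^\perp(X_N-X^*)\Pi_{N+1}^\perp\|=\|P_N^\perp x^*\|\,\|\Pi_{N+1}^\perp\mathbf e\|.\qquad∎$$

**The chain.** Call integers $1\le q\le\ell$ *admissible* if either $q=1$, or both $K\mid\ell$ and $4q^2\le b^2B$. In either case, the attack (3) is constant on blocks.

Let $T=\lceil N/(q\ell)\rceil+1$ and $n=Tq\ell$. For $0\le j<Tq$, segment $j$ consists of the nodes $j\ell+1,\dots,(j+1)\ell$. It belongs to period $\lfloor j/q\rfloor$ and has weight $\omega_j=2^{-\lfloor j/q\rfloor}$. Its last node has mass $\rho_i=\ell\omega_j$, and its other nodes have mass $\rho_i=\omega_j$.

Set $x_i^*=\sqrt{\rho_i}$. For $x\in\mathbb R^n$, put $u_i=(x_i-x_i^*)/\sqrt{\rho_i}$ and $u_0=0$. Define the path and shortcut energies
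$$\mathcal P_j=\sum_{i=j\ell+1}^{(j+1)\ell}(u_i-u_{i-1})^2,\qquad \mathcal S_j=\frac1\ell\,(u_{(j+1)\ell}-u_{j\ell})^2.$$
By Cauchy–Schwarz, $\mathcal S_j\le\mathcal P_j$.

For $q\ge2$, let
$$d_j(\delta)=\frac{q(\delta-\delta^{(j)})}{2b},\qquad \chi_j(\delta)=\Big(\frac{q\delta^{(j)}}{2b}\Big)^2\chi\Big(\frac\delta{\delta^{(j)}}\Big)=d_j(\delta)^2+\frac{q^2\delta^2}{2b^2B},\qquad \gamma_j=\frac{\chi_j(\delta^{(j)})}{\chi(\delta^{(j)}/4)}.$$
For $q=1$, set $d_j=\chi_j=\gamma_j=0$. When $q\ge2$, admissibility gives $q^2\delta^2/(2b^2B)\le0.2$ on $\Delta$. With (6), we obtain in both cases
$$d_j(\delta)^2\le\chi_j(\delta)\le1.2\,\ell^2,\qquad 0\le\gamma_j\le\tfrac12.$$

Define the symmetric matrix $G(\delta)$ by
$$(x-x^*)^{\mathsf T}G(\delta)(x-x^*)=\mathcal E_\delta:=\sum_j\omega_j\Big[\chi(\delta/4)\,(\mathcal P_j-\gamma_j\mathcal S_j)+\chi_j(\delta)\,\mathcal S_j\Big].\tag{7}$$
The term $\gamma_j\mathcal S_j$ compensates for the finite batch. It makes the total coefficient of $\mathcal S_j$ exactly zero at $\delta=\delta^{(j)}$.

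**Lemma A2.** *For every $\delta\in\Delta$, $(720\,q\ell^2)^{-1}I\preceq G(\delta)\preceq9I$.*

*Proof.* Note that $\|x-x^*\|^2=\sum_i\rho_iu_i^2$. Use $(u-u')^2\le2u^2+2u'^2$ and $\omega_{j+1}\le\omega_j$. The terms of (7) with the factor $\chi(\delta/4)$ then sum to at most $4\sum_i\rho_iu_i^2$. The terms with the factor $\chi_j$ sum to at most $4.8\sum_i\rho_iu_i^2$. This proves the upper bound.

For the lower bound, let $E_p$ be the sum of $\mathcal P_j+d_j^2\mathcal S_j$ over the segments in period $p$. By (6),
$$\mathcal E_\delta\ge\tfrac15\sum_p2^{-p}E_p.$$
Each segment satisfies
$$(u_{(j+1)\ell}-u_{j\ell})^2\le\frac{\ell}{1+d_j^2}\,(\mathcal P_j+d_j^2\mathcal S_j).$$
Within a period, the numbers $d_j$ are spaced one apart. Hence
$$\sum_j(1+d_j^2)^{-1}\le2\sum_{i\ge0}(1+i^2)^{-1}\le5.$$

Any node $i$ of period $p$ is reached from node $pq\ell$ through complete segments and at most $\ell$ further edges. Cauchy–Schwarz therefore gives
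$$(u_i-u_{pq\ell})^2\le(5\ell+\ell)E_p.$$
Let $Y_p$ be $2^{-p/2}$ times the largest $|u_i|$ in period $p$, and let $Y_{-1}=0$. Then
$$Y_p\le Y_{p-1}/\sqrt2+(6\ell\,2^{-p}E_p)^{1/2}.$$
Since $(1-1/\sqrt2)^{-2}<12$, the triangle inequality gives $\sum_pY_p^2\le72\ell\sum_p2^{-p}E_p\le360\,\ell\,\mathcal E_\delta$. Period $p$ has total mass at most $2q\ell\,2^{-p}$. Thus $\sum_i\rho_iu_i^2\le720\,q\ell^2\mathcal E_\delta$. ∎

**Theorem A1 (Full version of Theorem 1).** *Let $(q,\ell)$ be admissible with $8000\,q\ell^2\le\kappa$. For every randomized learner and every $N$, there is an instance satisfying Assumption 1 on which the attack (3) gives*
$$\mathbb E\|\theta_N-\theta^*\|^2\ge\tfrac18\,2^{-N/(q\ell)}\,\|\theta_0-\theta^*\|^2.$$

*Proof.* We first verify the chain property for $G_t=G(\delta_t)$. If $x\in V_t$, then $u_i=-1$ for all $i>t$. Every squared difference with both endpoints beyond $t$ therefore has zero gradient. Only two terms of (7) join $\{0,\dots,t\}$ to its complement. One is the edge $(t,t+1)$. The other is the shortcut $j=\lfloor t/\ell\rfloor$, whose coefficient vanishes at $\delta_t$. Hence $G_t(x-x^*)\in V_{t+1}$.

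Next we realize the lifted matrices by tasks. By (7), the operator $\theta\mapsto U(G(\delta)U^{-1}(\theta))$ is a finite sum of terms $\chi(\alpha\delta h)Q_h$. Here $Q_h\succeq0$ does not depend on $\delta$, and $\alpha h$ equals $1/4$ or some $1/\delta^{(j)}$.

Write $Q_h=\sum_i\lambda_i\xi_i\xi_i^{\mathsf T}$ with unit vectors $\xi_i$. Create a task with $A=h\xi_i\xi_i^{\mathsf T}$ and $\bar a=\theta^*$, and give it probability $c_0\lambda_i/h$. The normalizing constant $c_0$ does not depend on $U$. By (2), $H(\delta)$ is $c_0$ times the lifted operator. By Lemma A2, Assumption 1 holds with $L=9c_0$ and $\mu=L/\kappa$.

Both scalar returns are functions of $(t,X_t)$ that do not otherwise depend on $U$, so Lemma A1 applies. The last period lies beyond node $N$ and carries at least a fraction $2^{-T}$ of the total mass $\|x^*\|^2=\|\theta^*\|^2$. Since $T\le N/(q\ell)+2$, the stated bound holds on average over $U$. It therefore holds for some $U$. ∎

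*Proof of Theorem 1.* If $m<16000$, take $q=1$ and $\ell=\lfloor\sqrt{\kappa/8000}\rfloor$.

Otherwise, take $q=\lfloor m/8000\rfloor$. The definition of $m$ gives $4q^2\le b^2B$ and
$$\sqrt{\kappa/(8000q)}\ge\max\{K,\kappa^{1/3}\}.$$
Let $\ell$ be the largest multiple of $K$ not exceeding the left side. Then $\ell\ge\frac12\sqrt{\kappa/(8000q)}\ge q$.

In both cases, $(q,\ell)$ is admissible, $8000\,q\ell^2\le\kappa$, and $q\ell=\Omega(\sqrt{\kappa m})$. Theorem A1 gives
$$N^*\ge q\ell\,(\log_2\epsilon^{-1}-3)\ge\tfrac12q\ell\log_2\epsilon^{-1}.\qquad∎$$

### A.3 Proof of Theorem 2

Throughout this subsection, $L=1$ and $\mu=1/\kappa$.

**Lemma A3.** *On $[0,2]$, we have $0\le\psi_k\le1$ and $k^2\psi_k^2/15\le p_k\le k^2/2$. If $k^2\le\kappa$, then $\psi_k\le1-k^2/(60\kappa)$ on $[\mu,1]$.*

*Proof.* Write $\lambda=2\sin^2\phi$ with $0<\phi\le\pi/2$. The case $\lambda=0$ follows by continuity. The Fejér expansion gives
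$$1-\psi_k=\frac{2}{(k+1)^2}\sum_{i,j=0}^k\sin^2((i-j)\phi),\qquad\text{and}\qquad \frac1{(k+1)^2}\sum_{i,j=0}^k(i-j)^2=\frac{k(k+2)}6.$$
Since $|\sin j\phi|\le|j|\sin\phi$, we get $0\le p_k\le k(k+2)/6\le k^2/2$.

If $(k+1)\phi\le\pi/2$, then $|\sin j\phi|\ge\frac2\pi|j|\sin\phi$ for $|j|\le k$. Hence $p_k\ge\frac{4}{6\pi^2}k^2\ge k^2/15$.

Otherwise, $(k+1)\sin\phi\ge\sqrt2$, so $\psi_k\le1/2$. We also have $k^2\lambda\psi_k\le2$. Hence $k^2\lambda\psi_k^2\le1\le2(1-\psi_k)=2\lambda p_k$.

For the last claim, either $\psi_k\le1/2$, or $1-\psi_k=\lambda p_k\ge\mu k^2/60$. ∎

**Lemma A4.** *We have $0\preceq R\preceq I$ and $\mu I\preceq M_C\preceq2I$. For a job of size $k$ at $\tau$ in the cell $C$,*
$$\tfrac13\,(H_\tau+R/k^2)\preceq M_C\preceq35\,(H_\tau+R/k^2).$$

*Proof.* Let $H_2\succeq0$ be the coefficient of $\delta^2$ in (1). Then
$$2b^2H_2=H(1+b)+H(1-b)-2H(1)\preceq2I.$$
Hence $R=(4b\delta_0/5)^2H_2\preceq b^2H_2\preceq I$. The first bounds on $M_C$ follow because $\tau_C$ is a value that the attacker has played.

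For any vector $\zeta$, the quadratic $\tau\mapsto\zeta^{\mathsf T}H_\tau\zeta$ is nonnegative on $\mathbb R$. Completing the square shows that its square root is $\sqrt{\zeta^{\mathsf T}R\zeta}$-Lipschitz. Thus, for all real $\tau$ and $\tau'$,
$$H_\tau\preceq2H_{\tau'}+2(\tau-\tau')^2R.$$
Since $|\tau-\tau_C|\le1/k'$ and $k'\le k$, we obtain
$$H_\tau+R/k^2\preceq3M_C,\qquad M_C\preceq2H_\tau+3R/k'^2.$$

It remains to prove $R/k'^2\preceq11(H_\tau+R/k^2)$. This is clear if $k'=k$, so let $k'=k_0$.

If $b\sqrt B\ge\kappa^{1/3}$, then $k_0>\kappa^{1/3}/2$. Therefore $k^2\le\kappa/k_0\le8k_0^2$, which suffices.

Otherwise, $b^2B\le4k_0^2$. Let $Y=\alpha^2\mathbb E[A^3+\operatorname{tr}(A)A^2]$, so that $Y\succeq2\alpha^2\mathbb E[A^3]$. By (1), $H_2\preceq(\frac12+\frac1B)Y\preceq\frac32Y$ and $H(\delta)\succeq\delta^2Y/B$. Since $\delta\ge3/4$,
$$R\preceq b^2H_2\preceq\tfrac83\,b^2B\,H_\tau\preceq11k_0^2H_\tau.\qquad∎$$

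**Lemma A5.** *For a job of size $k$ in the cell $C$, put $D=g^{\mathsf T}e\ge0$ and $F=F_C(\hat x)$. Then*
$$F_C(\hat x-v/53)\le F-\frac D{106},\qquad \|s\|^2\le\frac{15D}{k^2},$$
*and $s^{\mathsf T}(x-\theta^*)\ge\frac32F-3D$ for every $x\in x_C+\mathbb Ru$.*

*Proof.* By Cauchy–Schwarz, $0\preceq\hat R\preceq R$ and $0\preceq S\preceq M'\preceq2I$. The definitions give
$$(R-\hat R)u=0,\qquad Su=0,\qquad M'v=Se,\qquad g^{\mathsf T}u=0.$$
Since $e=p_k(S)g$ and $s=\psi_k(S)g$, Lemma A3 yields
$$v^{\mathsf T}M'v=e^{\mathsf T}Se\le D,\qquad \|e\|^2\le k^2D/2,\qquad \|s\|^2\le15D/k^2.$$

The vector $v-e$ is parallel to $u$. Hence $g^{\mathsf T}v=D$, and Lemma A4 gives
$$v^{\mathsf T}M_Cv\le35\Big(v^{\mathsf T}M'v+\frac{e^{\mathsf T}(R-\hat R)e}{k^2}\Big)\le53D.$$
Expanding $F_C(\hat x-v/53)$ proves the descent inequality.

Finally, $s^{\mathsf T}u=0$, and $M'\preceq3M_C$ by Lemma A4. For $x\in x_C+\mathbb Ru$, we therefore have
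$$s^{\mathsf T}(x-\theta^*)=(g-M'v)^{\mathsf T}(\hat x-\theta^*)\ge2F-\sqrt{6DF}\ge\tfrac32F-3D.\qquad∎$$

Fix a run of the algorithm, and set $F_C=0$ for cells that are never used. For each of the two states, define
$$\Phi=\sum_Cw_CF_C(x_C)+\frac\Gamma2\|z-\theta^*\|^2.$$

**Lemma A6.** *No commit increases $\Phi$. Consequently, at all times,*
$$\|z-\theta^*\|^2\le\frac{4n_c}{\Gamma}\,\|\theta_0-\theta^*\|^2.$$

*Proof.* Put $\Gamma^+=\Gamma+\mu\beta/2$. By (5), $z^+=\tilde z-\beta s/\Gamma^+$, where
$$\tilde z=\big(\Gamma z+\tfrac{\mu\beta}2\hat x\big)/\Gamma^+\in x_C+\mathbb Ru.$$
Use convexity of the squared norm, Lemma A5, and $\frac\mu2\|\hat x-\theta^*\|^2\le F$. We obtain
$$\frac{\Gamma^+}2\|z^+-\theta^*\|^2\le\frac\Gamma2\|z-\theta^*\|^2+\frac{\beta F}2-\beta\Big(\frac32F-3D\Big)+\frac{15\beta^2D}{2k^2\Gamma}.$$
Since $F\le F_C(x_C)$, Lemma A5 also gives
$$w_C^+F_C(x_C^+)\le w_CF_C(x_C)+\beta F-w_CD/106.$$
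Adding these inequalities and using the definition of $\beta$,
$$\Phi^+-\Phi\le\Big(\frac3{400}+\frac{15}{2\cdot400^2}-\frac1{106}\Big)w_CD\le0.$$
Initially, $\Phi\le2n_c\|\theta_0-\theta^*\|^2$ by Lemma A4. The second claim follows. ∎

**Lemma A7.** *The sizes of all jobs committed by Algorithm 1 sum to $\mathcal O(\sqrt{\kappa k_0}\log(\kappa/\epsilon))$.*

*Proof.* Fix one state. Before each of its commits, $\Gamma<4n_c/\epsilon$, and hence $w_C<8\kappa n_c/\epsilon$.

A commit with $\beta=w_C/400$ multiplies $w_C$ by $401/400$. Each cell has $\mathcal O(\log(\kappa/\epsilon))$ such commits. Their total size is $\mathcal O(n_c\bar k\log(\kappa/\epsilon))$, and $n_c\bar k\le16\sqrt{\kappa k_0}$.

Every other commit has $\beta=k\sqrt{w_C\Gamma}/400\le w_C/400$. It increases $\sqrt{w_C}$ by at least
$$\frac{\beta}{3\sqrt{w_C}}=\frac{k\sqrt\Gamma}{1200}.$$
Consider those commits that start with $\Gamma\in[\Lambda,2\Lambda)$. After the last of them, $\Gamma\le3\Lambda$. At that time,
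$$\sum_C\sqrt{w_C}\le\Big(n_c\sum_Cw_C\Big)^{1/2}\le\sqrt{6n_c\kappa\Lambda}.$$
Their sizes therefore sum to at most $1200\sqrt{6n_c\kappa}$. Since $\Gamma$ starts at $n_c/(2\kappa)$, only $\lceil\log_2(8\kappa/\epsilon)\rceil$ such ranges are needed. ∎

*Proof of Theorem 2.* We first check correctness. If Algorithm 1 outputs $z$, Lemma A6 gives the required accuracy. A restart multiplies $y-\theta^*$ by $\psi_{\bar k}(H_\tau)$. If the algorithm outputs $y$, Lemma A3 therefore gives the required accuracy.

Next we bound the length of an epoch. At most three values of $\tau$ reach a queue. One is the value at the first query. Any other such value has already been used for every unfinished pending point. The pending point that remains unfinished longest has at most two values before the epoch ends.

Suppose that the largest finished job has size $k$ and that $\varphi$ restarts finish during the epoch. Calibration takes at most six queries.

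- If $k<\bar k$, each queue receives at most $4k-2$ queries.
- If $k=\bar k$, jobs take at most $3(2\bar k-1)$ queries, and restarts take at most $3\bar k(\varphi+1)$.

In both cases, the epoch has at most $12k+3\bar k\varphi$ queries. The same count bounds epoch 0, and any unfinished epoch, by $12\bar k+3\bar k\varphi$.

By Lemma A7 and the stopping rule, the total number of queries is
$$\mathcal O\Big(\sqrt{\kappa k_0}\log\frac\kappa\epsilon+\bar k+\frac\kappa{\bar k}\log\frac1\epsilon\Big)=\mathcal O\Big(\sqrt{\kappa m_0}\log\frac\kappa\epsilon\Big).$$
Since $K\ge2$, reading the multiplier at most doubles this count. This proves the theorem when $m=m_0$.

If $m<m_0$, then $m=\max\{1,\kappa/K^2\}$. In this case the learner uses only restarts, of size $k=\min\{K,\lfloor\sqrt\kappa\rfloor\}$, and places $\lfloor K/k\rfloor$ of them in each block. They do not require knowledge of $\tau$. By Lemma A3, the number of iterations is
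$$\mathcal O\big((\kappa/k)\log\epsilon^{-1}\big)=\mathcal O\big(\sqrt{\kappa m}\log\epsilon^{-1}\big).\qquad∎$$
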